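# Scaling Laws for the Histogram Loss in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression networks often train faster and predict better when the squared error is replaced by the *histogram loss*, a cross-entropy against smoothed, binned labels. The gain persists on a frozen random representation, where both losses are convex. We prove that in this setting the histogram loss changes the scaling laws. For Hölder targets whose values are spread over the bins, $k$ bins multiply both the effective number of features and the effective number of gradient steps by $k$, up to logarithmic factors. The number of bins may grow polynomially with the accuracy, so both scaling exponents improve. For Lipschitz targets in $d$ dimensions, error $\varepsilon$ is reached with $\tilde O(\varepsilon^{-(d-1)})$ random ReLU features and $\tilde O(\varepsilon^{-(d+2)})$ steps. The squared error needs $\Omega(\varepsilon^{-d})$ features and $\Omega(\varepsilon^{-(d+3)})$ steps. The trade-off between features and bins is optimal among all softmax outputs on fixed features.

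## 1 Introduction

A network for regression usually has one output and is trained with the squared error ($\ell_2$). When its features are fixed, the cost of accuracy is well understood. For a target with $s$ derivatives in $d$ dimensions, error $\varepsilon$ requires about $\varepsilon^{-d/s}$ features (Pinkus, 1985), and the training time is set by the spectrum of the features. Such power laws underlie current models of neural scaling (Bahri et al., 2024; Lin et al., 2024).

The histogram loss (HL) of Imani and White (2018) gives up the scalar output. It divides the label range into bins, spreads each label over nearby bins, and trains a softmax layer by cross-entropy. The prediction is the mean of the resulting histogram. The version with Gaussian spreading, HL-Gauss, often beats $\ell_2$, including in large-scale reinforcement learning (Farebrother et al., 2024).

Imani et al. (2026) tested several explanations for this gain, and two of their observations are our starting point. First, HL-Gauss lowers the training error much faster than $\ell_2$. Second, it wins even when both losses train only the last layer on the same random representation: on their CT data, the test absolute errors are 2.7 and 9.3. Neither better features nor bad local minima can explain the second observation. Their theory bounds the gradient norm, the discretization bias and the prediction error of HL, but does not separate the convergence rates of the two losses.

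The closest theoretical work is by Stewart et al. (2023). They show that binning changes the features preferred by a two-layer network on one-dimensional data, and they study the consequences for optimization empirically. Another line of work gives small-loss and variance-dependent sample bounds for log losses under realizability (Wang et al., 2024; Ayoub et al., 2025). Chen et al. (2026) derive scaling laws for softmax regression with a fixed number of classes. We are not aware of an earlier result in which binning improves the width or time exponent of regression over a smoothness class.

This paper proves such a result. The table shows the resources for root mean squared error $\varepsilon$, without logarithmic factors. Here $r$ is the Sobolev smoothness of the features, and the last column assumes $r\ge 5/2$.

| | $\ell_2$ (necessary) | HL-Gauss, $k$ bins (sufficient) | HL-Gauss, $s=1$, $k\approx1/\varepsilon$ |
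|---|---|---|---|
| Features | $\varepsilon^{-d/s}$ | $\varepsilon^{-d/s}/k$ | $\varepsilon^{-(d-1)}$ |
| Gradient steps | $\varepsilon^{-2r/s}$ | $\varepsilon^{-2r/s}/k$ | $\varepsilon^{-(2r-1)}$ |

Both gains arise because each bin is responsible for only about a $1/k$ fraction of the inputs.

1. The logit of a bin must be accurate only on a thin band around one level set of the target. Elsewhere it only has to be low enough. Random features can spend their resolution on any such band, and every bin reuses the same features.
2. The curvature of HL is bounded by the largest average probability of a bin. After a short initial phase this is about $1/k$, so gradient descent can take steps $k$ times longer.

The first effect is related to superposition (Elhage et al., 2022) and to associative memories on random embeddings (Cabannes et al., 2024), although here the inputs are continuous and no sparsity is assumed.

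## 2 The Histogram Loss on a Fixed Representation

In this section we define the targets, the representation and the loss. Let $\Omega=[0,1]^d$ and $\Omega'=[-1,2]^d$, and let $\mu$ be the uniform distribution on $\Omega$. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. Fix $s>0$, $r>\max(s,d/2)$ and $B\ge8$.

### 2.1 Targets

For $0<\sigma\le1/2$, let $\mathcal F_\sigma$ be the class of functions $f:\Omega'\to\mathbb R$ with $f(\Omega)\subset[0,1]$ such that
$$\|f\|_{C^s}\le B,\qquad \mu(|f-y|\le\sigma)\le B\sigma\log(e/\sigma)\quad\text{for all }y. \tag{1}$$
The first condition bounds the derivatives of order up to $\lceil s\rceil-1$, and the Hölder constants of the highest of them with exponent $s-\lceil s\rceil+1$. Thus $s=1$ means Lipschitz.

The second condition says that the labels do not pile up in a few bins. For a suitable $B$, it holds at every $\sigma$ if $f(X)$ has a bounded density. It also holds for every smooth $f$ with nondegenerate critical points when $d\ge2$.

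Training inputs follow a distribution $\nu$ on $\Omega$, which may be $\mu$ or the empirical distribution of a data set. The label is $Y=f(X)+\xi$, where $\xi$ is independent of $X$, has mean zero and satisfies $|\xi|\le\sigma$. The case $\xi=0$ is allowed.

### 2.2 Representations

Let $G$ be a continuous centered Gaussian process on $\Omega'$ with covariance $K$. We assume that the reproducing kernel Hilbert space (RKHS) of $K$ is the Sobolev space $H^r(\Omega')$, with an equivalent norm. Given independent copies $g_1,\dots,g_N$ of a random function $g$, put
$$\phi(x)=\big(1,\ g_1(x)/\sqrt N,\ \dots,\ g_N(x)/\sqrt N\big).$$
We consider three models.

**Gaussian features.** Here $g=G$. This is a random linear layer of width $N$ on top of a wide network.

**ReLU features.** Here $g=\max(G,0)$, with $d\ge2$ and $r=(d+3)/2$. This describes the last hidden layer of a deep random ReLU network whose earlier layers are infinitely wide.

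**Kernel features.** Here $\phi(x)=(1,K(x,\cdot))$, and we set $N=\infty$. With $r=(d+1)/2$, this describes training all layers of a wide ReLU network in the tangent kernel regime.

These two values of $r$ come from Bietti and Bach (2021); see also Haas et al. (2023). Their results are on the sphere, and carry over to networks with input $(x,1)$ by homogeneity. Our proofs use only the stated assumption on $K$.

Let $\kappa=\sup_{x\in\Omega}\|\phi(x)\|\ge1$. By Fernique's theorem, $\mathbb E\kappa^2\le C$. Throughout, $C$ and $c$ are positive constants that depend only on $d,s,r,B$ and $K$.

### 2.3 Defining the Loss

Divide an interval $I$, with $[0,1]\subset I\subset[-1,2]$, into $k$ bins of width $w$ with centers $c_i$. HL-Gauss replaces a label $Y$ by the bin probabilities of $\mathcal N(Y,\sigma^2)$ conditioned on $I$. Let $q(y)$ be the expectation of this vector when $Y=y+\xi$.

For weights $W=(W_1,\dots,W_k)$, the predicted histogram and its mean are
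$$h_W(x)=\operatorname{softmax}\big(\langle W_i,\phi(x)\rangle\big)_{i\le k},\qquad \hat f_W(x)=\sum_i c_i\,h_{W,i}(x).$$
Up to an additive constant, the expected histogram loss is the convex function
$$L(W)=\mathbb E_{X\sim\nu}\,D_{KL}\big(q(f(X))\,\|\,h_W(X)\big).$$
We use two properties of the labels, the largest average weight of a bin and the bias:
$$\rho=\max_i\mathbb E_\nu\, q_i(f(X)),\qquad \beta=\sup_{y\in[0,1]}\Big|\sum_ic_iq_i(y)-y\Big|.$$
With padding, $\beta$ decays like $e^{-2\pi^2\sigma^2/w^2}$ (Appendix A.5).

We train by gradient descent with smooth gradient clipping:
$$W^0=0,\qquad W^{t+1}=W^t-\eta_t\nabla L(W^t),\qquad \eta_t=\frac1{3\kappa^2\,(\rho+\|\nabla L(W^t)\|)}. \tag{2}$$
Norms of weights are Frobenius norms.

## 3 Theoretical Analysis

This section has four parts. The first shows that HL permits long steps. The second gives the main error bound. The third shows that $\ell_2$ cannot match this bound, and that its trade-off between features and bins is optimal. The last shows that the gain depends on the kind of features. All proofs are in Appendix A.

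### 3.1 Long Steps for the Histogram Loss

**Proposition 1 (Gradient Descent on HL).** *If $k\ge2$ and $T>60\kappa^2k\log k$, then for all weights $V$ and $U$,*
$$L(W^T)\le\Gamma:=L(V)+\frac{15\kappa^2\rho\|V\|^2}{T},\qquad \langle\nabla L(W^T),U\rangle\le\Gamma+\frac{15\kappa^2\rho\|U\|^2}{T}.$$

The usual bound for $\ell_2$ has the same form without the factor $\rho$, which is about $1/k$ when the labels are spread out. The proof shows that HL satisfies the relaxed smoothness condition of Zhang et al. (2020), and then follows the standard convex analysis of clipping (Koloskova et al., 2023). The link between class probabilities and softmax curvature also appears in Kunstner et al. (2024).

Long steps alone do not give a speed-up, because HL has $k$ sharply varying logits to learn. We still have to show that accurate weights of small norm exist.

### 3.2 Bound on Prediction Error

Define
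$$\bar r=\max(r,5/2),\qquad \theta=\min\Big\{s,\ \frac{r-s}{\bar r-1}\Big\}\in(0,1],\qquad \Lambda=\log(1/\varepsilon).$$

**Theorem 2 (Bins Multiply Width and Steps).** *There is a constant $C$ such that the following holds in each model of Section 2.2. Let $0<\varepsilon<1/C$, $\ \varepsilon^{\theta/s}\le\sigma\le1/2$ and $w\le\sigma\le\Lambda w$. Suppose that*
$$Nk\ge\Lambda^C\varepsilon^{-d/s}\qquad\text{and}\qquad Tk\ge\Lambda^C\varepsilon^{-2r/s}.$$
*Then for every $f\in\mathcal F_\sigma$ and every $\nu$,*
$$\big(\mathbb E\|\hat f_{W^T}-f\|_\nu^2\big)^{1/2}\le\beta+\Lambda^C\varepsilon\sqrt{1+\rho/\sigma},$$
*where the expectation is over the features. If $\nu=\mu$, the factor $\sqrt{1+\rho/\sigma}$ can be omitted.*

The hypotheses give $1/\sigma\le k\le3\Lambda/\sigma$, and they include the choice $\sigma=2w$ recommended by Imani et al. (2026). The error may be far smaller than the bin width. The theorem also applies to noiseless labels, so the gain does not come from extra information in the conditional distribution.

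A small loss is not enough to prove this bound, since a little mass in a distant bin can move the mean a long way. We therefore use the small gradient as well. For each bin we construct a barrier function that grows away from its band. Testing the gradient against these barriers bounds the mass in distant bins.

### 3.3 Lower Bounds

**Theorem 3 (Lower Bounds).** *There is $c>0$ such that the following statements hold for $0<\varepsilon\le\min(\sigma,c)$. In Statements 1 and 3, $\phi:\Omega\to\mathbb R^{N+1}$ is any square-integrable feature map, possibly random, chosen independently of the target.*

1. *If $N+1\le c\varepsilon^{-d/s}$, then some $f\in\mathcal F_\sigma$ has $\mathbb E\inf_v\|\langle v,\phi\rangle-f\|_\mu^2\ge c\varepsilon^2$.*
2. *In any model of Section 2.2, with any $N$, run $T\le c\varepsilon^{-2r/s}$ steps of gradient descent from zero on $\frac12\|\langle v,\phi\rangle-f\|_\mu^2$. Allow arbitrary, possibly adaptive, step sizes in $[0,2]$. Then some $f\in\mathcal F_\sigma$ has expected squared error at least $c\varepsilon^2$.*
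3. *If $(N+1)k\log(k/\varepsilon)\le c\varepsilon^{-d/s}$, then some $f\in\mathcal F_\sigma$ has $\mathbb E\inf_W\|\hat f_W-f\|_\mu^2\ge c\varepsilon^2$.*

The proofs are standard dimension, spectral and counting arguments. We include them because the comparison needs hard targets that satisfy (1).

The constant feature makes any constant step size above 2 unstable for $\ell_2$. Statement 2 therefore covers every stable constant step size, with or without clipping. Statement 3 shows that no softmax output, however it is trained, improves the requirement on $Nk$ in Theorem 2 by more than logarithmic factors.

### 3.4 The Role of the Representation

One might suspect that the gain in width is automatic, since HL has $k$ times as many weights as $\ell_2$. Fourier features show that it is not.

**Proposition 4 (No Gain on Fourier Features).** *Let $d\ge2$ and $\nu=\mu$. Let $\phi$ be the real orthonormal trigonometric basis with frequencies in $\{-M+1,\dots,M-1\}^d$, so that $N+1=(2M-1)^d$. There is an $f$, lying in every $\mathcal F_\sigma$, such that $\|\hat f_{W^T}-f\|_\mu\ge c(N+1)^{-s/d}$ for all $k$, $\sigma$ and $T$.*

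These features discard all high frequencies. Random features keep a mixture of them, and that mixture can be resolved on a small enough region.

## 4 Applications

We now choose the number of bins to obtain scaling exponents, and then consider finite data sets.

### 4.1 Scaling Exponents

**Corollary 5 (Improved Exponents).** *Let $\nu=\mu$, $I=[-1,2]$, $\sigma=\varepsilon^{\theta/s}$ and $k=\lceil3\sqrt\Lambda/\sigma\rceil$. As $\varepsilon\to0$, HL-Gauss has root mean squared error $o(\varepsilon)$, uniformly over $\mathcal F_\sigma$, with*
$$N=\tilde O\big(\varepsilon^{-(d-\theta)/s}\big),\qquad T=\tilde O\big(\varepsilon^{-(2r-\theta)/s}\big).$$
*For kernel features, the bound on $T$ holds with $N=\infty$.*

By Theorem 3, both exponents are strictly better than those of $\ell_2$ on the same class, for every $s<r$. Four cases stand out.

- For Lipschitz targets and ReLU features, $\theta=1$. The exponents $(d,d+3)$ become $(d-1,d+2)$, as if the input had one dimension fewer.
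- For Lipschitz targets and the ReLU tangent kernel with $d\ge4$, the number of steps drops from $\varepsilon^{-(d+1)}$ to $\tilde O(\varepsilon^{-d})$.
- For Lipschitz targets with $d=1$ and Gaussian features with $r\ge5/2$, polylogarithmically many features suffice. The $\ell_2$ loss needs $\Omega(1/\varepsilon)$.
- For any $s>1$, $\theta$ tends to 1 as the features become smoother.

### 4.2 Finite Data Sets

**Corollary 6 (Test Error).** *Under the hypotheses of Theorem 2 with $N<\infty$, train on $n$ independent uniform inputs with noiseless labels. Then*
$$\mathbb E\|\hat f_{W^T}-f\|_\mu^2\le4\beta^2+\Lambda^C\varepsilon^2+C\,\frac{Nk\log(nk)}{n}.$$

This has the form of the classical bound for least squares with $Nk$ features, although only $N$ features are computed.

## 5 Conclusion and Future Work

On a frozen random representation, the bins of HL-Gauss substitute for both width and training time. The gain is polynomial in the accuracy and holds over entire smoothness classes. It is also a gain in computation. At the thresholds of Theorem 2, a step of HL costs about as much as a step of $\ell_2$ at the width that $\ell_2$ requires, and about $k$ times fewer steps are needed.

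**Limitations.** The results concern fixed features and gradient descent without momentum. They do not cover feature learning or Adam. The logarithmic factors are not optimized, so the bounds do not predict numerical gains at $k=100$. The analysis needs $\sigma$ to be at least the noise amplitude, so the guaranteed gain is limited by the ratio of the label range to the noise.

We do not know whether $\theta$ is the largest possible improvement in the exponents. In particular, it is open whether a full dimension can be saved for $s>1$ at fixed $r$. It would also be useful to know how much of the gain remains when the representation is learned.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Write $\nabla_t=\nabla L(W^t)$. For any direction $D$,
$$\nabla^2L(W)[D,D]=\mathbb E_\nu\operatorname{Var}_{i\sim h_W}\langle D_i,\phi\rangle\le\kappa^2\|D\|^2\max_i\mathbb E_\nu h_{W,i}.$$
The coordinate of $\nabla L(W)$ for bin $i$ and the constant feature is $\mathbb E_\nu(h_{W,i}-q_i)$. Hence $\max_i\mathbb E_\nu h_{W,i}\le\rho+\|\nabla L(W)\|$.

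Along step $t$, each logit changes by at most $\kappa\eta_t\|\nabla_t\|\le1/3$. Each probability therefore grows by a factor of at most $e^{2/3}<3$. It follows that $0\preceq\eta_t\nabla^2L\preceq \mathrm{Id}$ on the segment from $W^t$ to $W^{t+1}$. Integrating along this segment gives
$$\|\nabla_{t+1}\|\le\|\nabla_t\|,\qquad L(W^{t+1})\le L(W^t)-\tfrac12\eta_t\|\nabla_t\|^2. \tag{3}$$
Convexity and (3) give $\|W^{t+1}-V\|^2\le\|W^t-V\|^2-2\eta_t(L(W^{t+1})-L(V))$. Summing, and using that the loss does not increase,
$$L(W^t)\le L(V)+\frac{\|V\|^2}{2\sum_{j<t}\eta_j}. \tag{4}$$

Let $t_0=\lfloor T/3\rfloor\ge T/5$, and suppose that $\|\nabla_{t_0}\|>\rho$. By (3), each of the first $t_0$ steps then lowers $L$ by at least $\rho/(12\kappa^2)\ge1/(12\kappa^2k)$. The total decrease exceeds $\log k\ge L(0)$, which is impossible. So $\eta_t\ge1/(6\kappa^2\rho)$ for all $t\ge t_0$, and (4) gives $L(W^T)\le L(W^{2t_0})\le\Gamma$.

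Applying (3) to the last $t_0$ steps gives $\|\nabla_T\|^2\le60\kappa^2\rho\,\Gamma/T$. The second claim follows from the Cauchy–Schwarz inequality and $2\sqrt{xy}\le x+y$. ∎

### A.2 Proof of Theorem 2

We construct suitable logits in $H^r$ (Lemma 7), approximate them with random features (Lemmas 8 and 9), and then apply Proposition 1.

**Conventions.** We take $\varepsilon$ small, and write $x\lesssim y$ for $x\le\Lambda^Cy$. The constants hidden in $\lesssim$ do not depend on the constant in the theorem, which is chosen last. Put
$$\ell_0=\varepsilon^{1/s},\quad \delta=\varepsilon/\sigma,\quad Q=\delta\ell_0^{-r},\quad \tau=\Lambda\sigma,\quad \zeta=e^{-\Lambda^2/4},\quad \Delta_i(x)=|f(x)-c_i|/\tau,$$
$$\alpha=\min(s,1),\qquad \gamma=r-d/2,\qquad p=\bar r-1/2,\qquad m=\lceil r\rceil .$$
Note that $\zeta$ is smaller than any fixed power of $\varepsilon$, and that $p\ge\max(2,\gamma/d)$.

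The assumption $\sigma\ge\varepsilon^{\theta/s}$ implies
$$\delta\le1,\qquad \sigma\ge\ell_0^\alpha,\qquad \sigma^{-\bar r}\le Q,\qquad\sigma^{-r/\alpha}\le Q. \tag{5}$$
The first three follow from $\theta\le s$, $\theta\le\alpha$ and $\theta\le(r-s)/(\bar r-1)$, respectively. The last follows from the third if $s\ge1$, and from $\sigma\ge\varepsilon$ if $s<1$.

By (1), $\mu(|f-c_i|\le t)\lesssim t$ for all $t\ge\sigma$. The hypotheses also give $T\ge\sigma\ell_0^{-2r}$ and $N\ge\Lambda^{C'}\sigma\ell_0^{-d}\ge\Lambda^{C'}$, with $C'$ as large as we wish.

Let $H=H^r(\Omega)$, and let $\partial^j$ denote any derivative of order $j$. For $\ell\le1$, say that a smooth function $u$ has *size* $(a,\ell,v)$ if $|\partial^ju|\lesssim a\ell^{-j}$ for $0\le j\le m$, and $u$ vanishes outside a closed set of volume $\lesssim v$. The interpolation inequality $\|u\|_H\le C(\ell^{-r}\|u\|_{L^2}+\ell^{m-r}\|u\|_{H^m})$ then gives
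$$\|u\|_H\lesssim a\,\ell^{-r}\sqrt v. \tag{6}$$
The same bound holds for $\mathbb E\|u\|_H$ if $u$ is random, the set is deterministic, and the derivative bounds hold in mean square at each point.

Fix a smooth function $\varphi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,m$. For $x\in\Omega$ and $\ell\le1$, put $S_\ell u(x)=\int u(x+\ell y)\varphi(y)\,dy$. For $0<t\le1$, let $F_t=S_{ct^{1/s}}f$, with $c$ small. Subtracting the Taylor polynomial of $f$, which $S_\ell$ reproduces, gives for $0\le j\le m$
$$|F_t-f|\le t,\qquad |\partial^jF_t|\le C\max(1,t^{1-j/s}),\qquad |\partial^j(F_{t/2}-F_t)|\le Ct^{1-j/s}. \tag{7}$$

Finally, fix a smooth $\chi:\mathbb R\to[0,1]$ that is one on $[-1,1]$ and zero outside $(-2,2)$. Define
$$\chi_{i,t}=\chi\Big(\frac{F_t-c_i}{2t}\Big)\ \text{ for }\sigma\le t\le1,\qquad \chi_{i,t}\equiv1\ \text{ for }t>1.$$
This cutoff is one where $|f-c_i|\le t$ and zero where $|f-c_i|\ge5t$. For $t\le1$, the chain rule and (7) show that it has size $(1,t^{1/\alpha},t)$.

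**Log-labels.** For $y\in[-\sigma,1+\sigma]$, define
$$\psi_i(y)=\chi\Big(\frac{y-c_i}\tau\Big)\log\Big(1+\frac{q_i(y)}\zeta\Big).$$
For each value of $\xi$, the weight of bin $i$ is a ratio of two Gaussian masses. The denominator, the mass of $I$, is at least $c$, and its $j$th derivative in $y$ is at most $C\sigma^{-j}$. If $|y-c_i|\ge\tau$, the numerator is at most $e^{-(\Lambda-2)^2/2}$. If $|y-c_i|\le2\tau$, its $j$th derivative is at most $C(\Lambda/\sigma)^j$ times its value.

Averaging over $\xi$ gives $q_i(y)\le\zeta$ in the first case, and $|q_i^{(j)}|\lesssim\sigma^{-j}q_i$ in the second. Consequently
$$q_i\le\zeta e^{\psi_i}\le q_i+\zeta,\qquad |\psi_i^{(j)}|\lesssim\sigma^{-j}\ \ (0\le j\le m+1),\qquad q_i(f)\le\zeta\ \text{ where }\Delta_i\ge1. \tag{8}$$

**Lemma 7 (Band Logits and Barriers).** *For each bin $i$ there are $z_i,b_i\in H$ with norms $\lesssim\sqrt\sigma\,Q$ such that, on $\Omega$:*

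1. *$|z_i-\psi_i(f)|\le\delta/2$;*
2. *$0\le b_i\le C\sigma^{-p}$, and $b_i=0$ where $\Delta_i\le1$;*
3. *$(1+\Delta_i)^p\le C(1+b_i)$, and $\Delta_i^2\le100\,b_i$ where $\Delta_i\ge5$.*

*Proof.* Let $t_*$ be the largest of $\sigma,\sigma/2,\sigma/4,\dots$ with $t_*\sup|\psi_i'|\le\delta/2$. Then $t_*\gtrsim\varepsilon$, and $z_i=\psi_i(F_{t_*})$ satisfies Statement 1.

Write $z_i$ as $\psi_i(F_\sigma)$ plus the $O(\Lambda)$ differences
$$\psi_i(F_{t/2})-\psi_i(F_t)=(F_{t/2}-F_t)\int_0^1\psi_i'\big(F_t+u(F_{t/2}-F_t)\big)\,du,\qquad t=\sigma,\sigma/2,\dots,2t_*.$$
With $\ell=\min(t^{1/s},\sigma)$, (7) gives $|\partial^jF_t|+|\partial^jF_{t/2}|\le C\sigma\ell^{-j}$ for $j\ge1$. By (7), (8) and the chain rule, the difference at level $t$ has size $(t/\sigma,\ell,\sigma)$. The same holds for $\psi_i(F_\sigma)$ with $t=\sigma$. By (5), (6) and $r>s$, each piece has norm
$$\lesssim\sqrt\sigma\,\big(t^{1-r/s}/\sigma+\sigma^{-r}\big)\lesssim\sqrt\sigma\,Q.$$

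Next put
$$b_i=\sum_{j\ge0}2^{jp}\,(1-\chi_{i,2^j\tau}).$$
Only the $O(\Lambda)$ terms with $2^j\tau\le1$ are nonzero, and Statement 2 follows. If $\Delta_i\ge5$, take the largest $j$ with $5\cdot2^j\le\Delta_i$. Then $b_i\ge2^{jp}\ge2^{2j}$ and $2^j\ge\Delta_i/10$, which gives Statement 3.

By (6), the term with $t=2^j\tau\in[\sigma,1]$ has norm $\lesssim(t/\sigma)^p(1+t^{1/2-r/\alpha})$. Each power of $t$ is largest at an endpoint of $[\sigma,1]$. So this norm is $\lesssim\sqrt\sigma(\sigma^{-\bar r}+\sigma^{-r/\alpha})\lesssim\sqrt\sigma\,Q$. ∎

Let $\bar g=N^{-1/2}\sum_l\omega_lg_l$, where the $\omega_l$ are independent uniform signs, and let $P=\Lambda^2$. For a random variable, $\|\cdot\|_{(e)}$ denotes its $L^e$ norm.

**Lemma 8 (Local Regularity of the Features).** *Fix a finite signed measure $\lambda$ on the unit ball that annihilates polynomials of degree at most $m$. For $x\in\Omega$ and $\ell\le1$, put $\lambda_{x,\ell}(u)=\int u(x+\ell y)\,d\lambda(y)$. For Gaussian and ReLU features, with constants that may depend on $\lambda$,*
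$$\|\lambda_{x,\ell}(g)\|_{(2)}\le C\ell^\gamma,\qquad\text{and}\qquad \|\lambda_{x,\ell}(\bar g)\|_{(P)}\lesssim\ell^\gamma\ \text{ if }\ell\ge\ell_0.$$
*The first bound needs no assumption on $N$.*

*Proof.* The variance of $\lambda_{x,\ell}(G)$ is the squared norm of this functional on the RKHS. By Sobolev extension, it is at most
$$C\int|\hat\lambda(\ell v)|^2(1+|v|^2)^{-r}dv\le C\ell^{2r-d}\int\min(1,|v|^{2m+2})\,|v|^{-2r}dv\le C\ell^{2\gamma}.$$
For Gaussian features, $\bar g$ has the law of $G$, and both claims follow.

For ReLU features, $\gamma=3/2$ and $H^r$ embeds in $C^{3/2}$. So $G$ has a mean-square gradient. The affine function $G^{\rm lin}(x')=G(x)+\langle\nabla G(x),x'-x\rangle$ differs from $G(x')$ by a Gaussian variable with standard deviation at most $C|x'-x|^{3/2}$.

The variable $\lambda_{x,\ell}(\max(G^{\rm lin},0))$ vanishes outside the event $\mathcal B=\{|G(x)|\le\ell|\nabla G(x)|\}$. On $\mathcal B$, its absolute value is at most $C\ell|\nabla G(x)|$.

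The RKHS contains the constants, so $\operatorname{Var}G(x)\ge c$. We can therefore write $\nabla G(x)=vG(x)+D$, where $|v|\le C$ and $D$ is a Gaussian vector independent of $G(x)$. If $\ell|v|\le1/2$, then on $\mathcal B$ we have $|\nabla G(x)|\le2|D|$ and $|G(x)|\le2\ell|D|$. Given $D$, the last event has probability at most $C\ell|D|$. Hence, for every $e\ge2$,
$$\mathbb E\big[|\nabla G(x)|^e\,1_{\mathcal B}\big]\le(Ce)^e\,\ell.$$
If $\ell|v|>1/2$, this inequality holds trivially because $\ell\ge c$.

Since the ReLU is 1-Lipschitz, we obtain $\|\lambda_{x,\ell}(g)\|_{(e)}\le Ce\,\ell^{1+1/e}$. The case $e=2$ is the first claim. Rosenthal's inequality gives
$$\|\lambda_{x,\ell}(\bar g)\|_{(P)}\le CP\big(\|\lambda_{x,\ell}(g)\|_{(2)}+N^{1/P-1/2}\|\lambda_{x,\ell}(g)\|_{(P)}\big)\lesssim\ell^{3/2}\big(1+(N\ell)^{1/P-1/2}\big).$$
Since $d\ge2$, (5) gives $N\ge\sigma\ell_0^{-d}\ge1/\ell_0\ge1/\ell$. This proves the second claim. ∎

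The next lemma produces the gain in width. It uses Mendelson's small-ball inequality (Mendelson, 2015) in the form of Tropp (2015, Proposition 5.1). For a set $\mathcal M$ of linear functionals and $a,t>0$, with probability at least $1-e^{-t^2/2}$,
$$\inf_{\lambda\in\mathcal M}\Big(\sum_l\lambda(g_l)^2\Big)^{1/2}\ge a\sqrt N\inf_{\lambda\in\mathcal M}\Pr(|\lambda(g)|\ge2a)-2\,\mathbb E\sup_{\lambda\in\mathcal M}\lambda(\bar g)-at. \tag{9}$$
It is stated there in finite dimensions. It extends to the separable set used below by taking increasing finite subsets.

**Lemma 9 (Approximation on Every Band).** *With probability at least $1-k\zeta$, there are weights $Z,U$ of norm $\lesssim Q$ and a set $A\subset\Omega$ with $\nu(A^c)\le2k\zeta$ such that, on $A$ and for all $i$,*
$$|\langle Z_i,\phi\rangle-z_i|\le\tfrac\delta4(1+b_i),\qquad |\langle U_i,\phi\rangle-b_i|\le\tfrac\delta4(1+b_i).$$

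*Proof.* Let $R\lesssim\sqrt\sigma\,Q$ bound the norms in Lemma 7, and note that $\sqrt k\,R\lesssim Q$. Kernel features represent $z_i$ and $b_i$ exactly with weights of norm at most $CR$, so assume $N<\infty$.

Fix $i$, and equip $L^P(\nu)$ with the norm
$$\|u\|_*=\frac{12}\delta\,\Big\|\frac u{1+b_i}\Big\|_{L^P(\nu)}.$$
Its bounded functionals are finite signed measures on $\Omega$, so they also act on $H$. Let $\mathcal M$ consist of those that have norm exactly one on $H$ and norm at most $R$ with respect to $\|\cdot\|_*$.

*Step 1: the supremum in (9).* We smooth $\bar g$ finely near the band and more coarsely away from it. Let $\ell_j=2^j\ell_0$, choose $J$ with $\ell_J\in(1/2,1]$, and put
$$\bar g_j=S_{\ell_j}\bar g-S_{\ell_{j+1}}\bar g,\qquad g^{\rm sm}=S_{\ell_J}\bar g+\sum_{j<J}\chi_{i,2^{jd}\tau}\;\bar g_j .$$
By Lemma 8, the derivatives of $\bar g_j$ of order $j'\le m$ have $L^P$ norm $\lesssim\ell_j^{\gamma-j'}$ at each point. By (5), $(2^{jd}\tau)^{1/\alpha}\ge\ell_j$. So the $j$th summand has size $(\ell_j^\gamma,\ell_j,2^{jd}\sigma)$ in mean square. By (6), its expected norm is
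$$\lesssim\ell_j^{-d/2}(2^{jd}\sigma)^{1/2}=(\sigma\ell_0^{-d})^{1/2}.$$
The term $S_{\ell_J}\bar g$ has expected norm at most $C$, and $J\le C\Lambda$. Hence $\mathbb E\|g^{\rm sm}\|_H\lesssim(\sigma\ell_0^{-d})^{1/2}$.

The remainder is
$$\bar g-g^{\rm sm}=(\bar g-S_{\ell_0}\bar g)+\sum_{j<J}(1-\chi_{i,2^{jd}\tau})\,\bar g_j.$$
At a point $x$, only indices with $2^{jd}<\Delta_i(x)$ contribute to the sum. Lemmas 7 and 8 give
$$\|(\bar g-g^{\rm sm})(x)\|_{(P)}\lesssim\ell_0^\gamma(1+\Delta_i(x))^{\gamma/d}\lesssim\ell_0^\gamma(1+b_i(x)).$$
By Jensen's inequality and Fubini's theorem, $\mathbb E\|\bar g-g^{\rm sm}\|_*\lesssim\ell_0^\gamma/\delta$. Since $R\lesssim\sqrt\sigma\,\delta\ell_0^{-r}$,
$$\mathbb E\sup_{\lambda\in\mathcal M}\lambda(\bar g)\le\mathbb E\|g^{\rm sm}\|_H+R\,\mathbb E\|\bar g-g^{\rm sm}\|_*\lesssim(\sigma\ell_0^{-d})^{1/2}.$$

*Step 2: the small-ball bound.* For $\lambda\in\mathcal M$, the variable $\lambda(G)$ is Gaussian with variance at least $c$. Also $\lambda(G)=\lambda(\max(G,0))-\lambda(\max(-G,0))$, and these two terms have the same law. So in both feature models there is a constant $a>0$ with $\Pr(|\lambda(g)|\ge2a)\ge1/4$.

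Apply (9) with $t=\sqrt N/8$. By Step 1 and the assumption on $N$, with probability at least $1-\zeta$,
$$\Big(\frac1N\sum_l\lambda(g_l)^2\Big)^{1/2}\ge c_1:=a/16\qquad\text{for all }\lambda\in\mathcal M. \tag{10}$$

*Step 3: duality.* Assume (10), and let $\|z\|_H\le R$. We claim that $z$ belongs to the closed convex set
$$\Big\{N^{-1/2}\sum_lv_lg_l+u\ :\ \|v\|\le R/c_1,\ \|u\|_*\le1\Big\}.$$
Otherwise, the Hahn–Banach theorem gives a functional $\lambda$, with dual norm $\|\lambda\|_*'$, such that
$$\lambda(z)>\frac R{c_1}\Big(\frac1N\sum_l\lambda(g_l)^2\Big)^{1/2}+\|\lambda\|_*'.$$
Since $\lambda(z)>0$, we may scale $\lambda$ to have norm one on $H$. Then $\|\lambda\|_*'<\lambda(z)\le R$, so $\lambda\in\mathcal M$. By (10), the right side is at least $R$, a contradiction.

Apply the claim to $z_i$ and $b_i$, giving zero weight to the constant feature. By Markov's inequality, each error exceeds $\frac\delta4(1+b_i)$ on a set of $\nu$-measure at most $3^{-P}\le\zeta$. A union bound over $i$ completes the proof. ∎

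**Completing the proof.** Let $\mathcal E$ be the event that the conclusion of Lemma 9 holds and $T>60\kappa^2k\log k$. We first work on $\mathcal E$. Call a quantity *negligible* if it is at most $\kappa\varepsilon^{-C}\zeta$. Such a quantity is at most $\kappa\varepsilon^2$. Write $q_i$ for $q_i(f(x))$.

*The loss.* Take $V=Z-U$, and let $e_i=\langle V_i,\phi\rangle-\psi_i(f)$. On $A$, Lemmas 7 and 9 give $-\delta-2b_i\le e_i\le\delta\le1$. Using (8), then $\log t\le t-1$, and then $\exp(t)-1-t\le t^2$ for $t\le1$,
$$D_{KL}(q\|h_V)\le-\sum_iq_ie_i+\log\sum_i(q_i+\zeta)\exp(e_i)\le\sum_iq_ie_i^2+3k\zeta.$$
For each $i$, either $b_i=0$ or $q_i\le\zeta$. So the right side is at most $\delta^2$ plus a negligible term. Outside $A$, the divergence is at most $\log k+2\kappa\|V\|$, and its contribution to $L(V)$ is negligible.

Since $Q^2/T\le\delta^2/\sigma$, Proposition 1 gives
$$L(W^T)\lesssim\Gamma_0,\qquad\langle\nabla L(W^T),U\rangle\lesssim\Gamma_0,\qquad\text{where }\ \Gamma_0=\kappa^2\delta^2(1+\rho/\sigma). \tag{11}$$

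*Distant bins.* Write $h=h_{W^T}$. On $A$, Lemma 9 gives
$$\sum_i(h_i-q_i)\langle U_i,\phi\rangle\ge\frac34\sum_ih_ib_i-\frac54\sum_iq_ib_i-\frac\delta4\|h-q\|_1.$$
The integral of the left side over $\Omega$ is $\langle\nabla L(W^T),U\rangle$. Its integral over $A^c$ is negligible, and so is $\sum_iq_ib_i$. Pinsker's inequality gives $\mathbb E_\nu\|h-q\|_1^2\le2L(W^T)$. By (11),
$$\mathbb E_\nu\Big[1_A\sum_ih_ib_i\Big]\lesssim\Gamma_0. \tag{12}$$

*The mean.* Let $\bar f=\sum_ic_iq_i$, so that $|\bar f-f|\le\beta$ and $\hat f_{W^T}-\bar f=\sum_i(h_i-q_i)(c_i-f)$. Split this sum according to whether $\Delta_i\le5$. Lemma 7 and the Cauchy–Schwarz inequality give
$$|\hat f_{W^T}-\bar f|\le5\tau\|h-q\|_1+10\tau\Big(\sum_ih_ib_i\Big)^{1/2}+2k\zeta.$$
The left side is also at most 3 everywhere. By (11) and (12), on $\mathcal E$,
$$\|\hat f_{W^T}-\bar f\|_\nu^2\lesssim\sigma^2\Gamma_0=\kappa^2\varepsilon^2(1+\rho/\sigma).$$

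It remains to bound the probability of $\mathcal E^c$. By Markov's inequality and (5),
$$\Pr(\mathcal E^c)\le k\zeta+\frac{Ck\log k}T\lesssim\frac{\ell_0^{2r}}{\sigma^2}=\frac{\varepsilon^2}{\sigma^4Q^2}\le\varepsilon^2.$$
Taking expectations and using $\mathbb E\kappa^2\le C$ proves the bound. If $\nu=\mu$, then (8) gives $\rho\le\max_i\mu(\Delta_i\le1)+\zeta\lesssim\sigma$. ∎

### A.3 Proof of Theorem 3

We first count the predictions that a softmax output can make.

**Lemma 10 (Covering).** *Fix $\phi:\Omega\to\mathbb R^{N+1}$, points $x_1,\dots,x_n$ and $0<\eta<1/2$. The vectors $(\hat f_W(x_j))_{j\le n}$ have a $12\eta$-cover in the maximum norm whose log-cardinality is at most $C(N+1)k\log(nk/\eta)$.*

*Proof.* Consider the signs of the affine functions $W\mapsto\langle W_i-W_{i'},\phi(x_j)\rangle-l\eta$, over all $i,i',j$ and all integers $|l|\le\lceil k/\eta^2\rceil$. Any $M$ affine functions of $D$ variables have at most $(2M+1)^D$ sign patterns. This gives the stated count.

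Two weights with the same pattern share a largest logit at each $x_j$. For every other bin, their gaps to that logit either differ by at most $\eta$ or both exceed $\log(k/\eta)$. The two histograms therefore differ by at most $6\eta$ in $\ell_1$ norm, and their means differ by at most $12\eta$. ∎

Divide $\Omega$ into $J=\ell^{-d}$ cubes of side $\ell=1/\lfloor\varepsilon^{-1/s}\rfloor$, with centers $x^j$. Fix a smooth $\vartheta$ supported in the open ball of radius $1/2$, with $\max|\vartheta|=1$, that is orthogonal to polynomials of degree at most $m=\lceil r\rceil$. For uniform signs $\omega\in\{\pm1\}^J$, put
$$\vartheta_j(x)=\vartheta\Big(\frac{x-x^j}\ell\Big),\qquad f_\omega(x)=\frac14+\frac{x_1}2+a\sum_j\omega_j\vartheta_j(x),\qquad a=c_0\varepsilon.$$
For small $c_0$, the perturbation has $C^s$ norm at most one, and $\mu(|f_\omega-y|\le\sigma)\le4(\sigma+a)\le8\sigma$. So $f_\omega\in\mathcal F_\sigma$, and it suffices to prove each bound on average over $\omega$.

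The $\vartheta_j$ are orthogonal, with $\|\vartheta_j\|_\mu^2=c_2\ell^d$. For every orthogonal projection $\Pi$ that does not depend on $\omega$,
$$\mathbb E_\omega\|\Pi f_\omega\|_\mu^2\ge a^2\sum_j\|\Pi\vartheta_j\|_\mu^2. \tag{13}$$

*Statement 1.* Let $\Pi$ project onto the orthogonal complement of the features. The right side of (13) is at least $c_2a^2\ell^d(J-N-1)\ge c\varepsilon^2$.

*Statement 2.* Let $\Sigma$ be the operator on $L^2(\mu)$ with kernel $\langle\phi(x),\phi(x')\rangle$. The residual after $T$ steps is $\prod_t(\mathrm{Id}-\eta_t\Sigma)f_\omega$. Let $\Pi$ be the spectral projection of $\Sigma$ onto $[0,1/(4T)]$. On its range, the product is at least $1/2$ for every allowed sequence of steps. So the error is at least $\frac12\|\Pi f_\omega\|_\mu$.

We have $\Pi\succeq\mathrm{Id}-4T\Sigma$. The first bound of Lemma 8, with $g=G$ for kernel features, gives
$$\mathbb E\langle\vartheta_j,\Sigma\vartheta_j\rangle=\mathbb E\Big(\int\vartheta_jg\,d\mu\Big)^2\le C\ell^{2d+2\gamma}=C\ell^{d+2r}.$$
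By (13), the expected squared error is at least $\frac14a^2(c_2-CT\ell^{2r})\ge c\varepsilon^2$.

*Statement 3.* Fix $\phi$, and fix $y$ with $|\vartheta(y)|\ge1/2$. By Lemma 10 and the hypothesis, the predictions at the $J$ points $x^j+\ell y$ have an $a/8$-cover with at most $e^{J/16}$ elements.

Consider one element of the cover. At each point, at least one of the two values of $\omega_j$ puts $f_\omega$ at distance $a/2$ or more from it. By Hoeffding's inequality, the probability that this happens at fewer than $J/4$ points is at most $e^{-J/8}$. So with probability at least $1-e^{-J/16}\ge1/2$, every $W$ has error at least $3a/8$ at a quarter of the points.

Integrating over these $y$, which form a set of positive volume, gives $\mathbb E_\omega\inf_W\|\hat f_W-f_\omega\|_\mu^2\ge ca^2$. ∎

### A.4 Proof of Proposition 4

Take $f(x)=\frac14+\frac{x_1}2+c_0M^{-s}\sin(2\pi Mx_2)$. For small $c_0$, it lies in every $\mathcal F_\sigma$.

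The shift $x_2\mapsto x_2+1/M$ modulo one preserves $\mu$ and $f$, and acts on $\phi$ by an orthogonal matrix. So $L$ is invariant under the induced orthogonal map on the weights. Since $W^0=0$, every iterate of (2) is fixed by this map.

Each logit therefore has period $1/M$ in $x_2$. Its frequencies are smaller than $M$, so it does not depend on $x_2$. Neither does $\hat f_{W^T}$, whose error is then at least $c_0M^{-s}/\sqrt2$. ∎

### A.5 Proof of Corollary 5

We bound $\beta$ by the classical Fourier argument for rounding errors. Extend the bins to the whole line. The error of rounding to a bin center is a sawtooth with period $w$, mean zero, and $j$th Fourier coefficient of modulus $w/(2\pi|j|)$. Gaussian averaging multiplies this coefficient by $e^{-2\pi^2j^2\sigma^2/w^2}$.

Labels lie in $[-1/2,3/2]$, so the Gaussian mass outside $I$ is at most $e^{-1/(8\sigma^2)}$. By the Cauchy–Schwarz inequality, conditioning on $I$ moves the rounded mean by at most $Ce^{-1/(16\sigma^2)}$. Since $\xi$ has mean zero and $\sigma/w\ge\sqrt\Lambda$,
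$$\beta\le C\big(we^{-2\pi^2\sigma^2/w^2}+e^{-1/(16\sigma^2)}\big)=o(\varepsilon).$$
Now apply Theorem 2 with $\varepsilon/\Lambda^{C+1}$ in place of $\varepsilon$, keeping $\sigma$ and $k$ unchanged. ∎

### A.6 Proof of Corollary 6

We may assume $n\ge k$, since the claim is otherwise trivial. Let $\nu$ be the empirical distribution. By (8), $\rho\le\zeta+\max_i\nu(\Delta_i\le1)$. The binomial moment generating function then gives $\mathbb E\rho\lesssim\sigma+(\log k)/n\lesssim\sigma$. By Theorem 2, the expected squared training error is at most $2\beta^2+\Lambda^C\varepsilon^2$.

The functions $F_W=(\hat f_W-f)^2$ take values in $[0,4]$. Conditionally on the features, the relative deviation inequality of Haussler (1992, Theorem 3) gives
$$\Pr\big(\exists W:\ \mathbb E_\mu F_W>2\,\mathbb E_\nu F_W+t\big)\le4\,\mathcal N(ct)\,e^{-cnt},$$
where $\mathcal N(\eta)$ bounds the $\eta$-covering number of this class on any $2n$ points. By Lemma 10, $\log\mathcal N(ct)\le CNk\log(nk)$ for $t\ge1/n$. Integrating over $t$ proves the claim. ∎
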